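# Subpolynomial Approximation for Multi-Object Tracking When Every Object May Split or Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-object tracking (MOT) with splitting is NP-hard. How close to the global optimum can an efficient tracker be guaranteed to come? We answer this question for the model in which rewards are nonnegative, every object may split or vanish, and the input specifies where tracks may begin. For tracking graphs with $n$ nodes and a bounded number of candidate successors per detection, we give a randomized polynomial-time algorithm with approximation ratio $n^{O(\log\log\log n/\log\log n)}$. On graphs of arbitrary degree, it achieves the same ratio in quasi-polynomial time. Under the randomized exponential time hypothesis, this ratio is optimal up to the constant in the exponent, even for quasi-polynomial time and six successors per detection. The same bounds hold for the maximum binary tree problem in directed acyclic graphs, for which, to our knowledge, no subpolynomial approximation was known.

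## 1 INTRODUCTION

In *Multi-Object Tracking* (MOT), detections from consecutive frames are linked into tracks. When each object has one past and one future, network flows give a globally optimal linking [Wang et al., 2019]. Dividing cells break this assumption, because their tracks form trees. Mihaylova et al. [2026] expressed tracking with splitting as a degree-restricted subgraph problem, proved it NP-hard even on sparse graphs, and solved it with Max-SAT. They also observed that fast greedy trackers lose accuracy, and they expect exact solving to become expensive on larger movies. This raises the question of what a fast tracker can guarantee.

We study the degree restrictions of their cell division experiments: each detection has one predecessor and at most two successors, and any track may end. If a track may also *begin* anywhere at no cost, the problem is a bipartite $b$-matching (Section 3). The difficulty arises when a cell must descend from one of a given set of founders.

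With one founder and unit rewards, this is the *maximum binary tree* problem in directed acyclic graphs. Chandrasekaran et al. [2020] showed that, under the exponential time hypothesis, it has no polynomial-time $n^{c/\log\log n}$-approximation for some $c>0$. Their algorithm for trees of logarithmic size gives the ratio $O(n/\log n)$. On graphs of bounded degree, pruning a spanning tree gives a fixed power of $n$ (Lemma 3). We know of no better guarantees.

Algorithms for degree-bounded Steiner trees obtain small ratios by exceeding the degree bounds, by a polylogarithmic factor in quasi-polynomial time [Guo et al., 2019] or by $n^{\delta}$ in polynomial time [Bamas et al., 2025]. Pruning cannot repair such violations cheaply. Already in a complete ternary tree with $k$ leaves, a binary subtree retains at most $k^{0.64}$ leaves.

This paper closes the gap between the upper and lower bounds. Its contributions are as follows:

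1. For tracking in which every object may split or vanish, we give a randomized $n^{O(\log\log\log n/\log\log n)}$-approximation that obeys all degree restrictions. It runs in polynomial time on graphs of bounded outdegree and in quasi-polynomial time on all graphs.

2. For bounded outdegree and any fixed $\delta>0$, we obtain a deterministic polynomial-time $O(n^\delta)$-approximation for the same model.

3. We prove that the first ratio is optimal, up to the constant in the exponent, under the randomized exponential time hypothesis.

The algorithm is a relative of the recursive greedy method [Charikar et al., 1999, Chekuri and Pál, 2005]. The new difficulty is that a subtree chosen early can block the subtrees needed later. We handle this by giving each division a *price*, namely the size of its smaller daughter lineage, and replacing that lineage whenever we find one twice as large. Only a few divisions can be expensive, and we connect the lineages at these divisions separately.

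Sections 2 and 3 fix notation and define the problem. Section 4 states the results and three tools. Sections 5 and 6 give the algorithm, and Section 7 gives the lower bound.

## 2 BACKGROUND

**Graphs.** Every directed acyclic graph (DAG) comes with a fixed topological order, so that edges lead from earlier to later vertices. A *tree* is a subgraph with a root from which each of its vertices is reached by exactly one directed path. It is *binary* if every vertex has at most two children. A *fork* is a vertex with two children. A *forest* is a collection of vertex-disjoint trees, called its components. Logarithms have base 2.

**Approximation.** An algorithm has *ratio* $\alpha$ if it returns a feasible solution whose weight is at least $1/\alpha$ times the optimum. A randomized algorithm must do so with probability at least $2/3$. *Quasi-polynomial* time means $2^{O((\log n)^C)}$ for a constant $C$. Running times omit a factor polynomial in the bit length of the weights.

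**Satisfiability.** The *randomized exponential time hypothesis* (ETH) states that no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $2^{o(\nu)}$ [Impagliazzo and Paturi, 2001].

## 3 PROBLEM DEFINITION

### 3.1 THE TRACKING PROBLEM

We follow the formulation of Mihaylova et al. [2026]. A *tracking graph* is a DAG $G$ with $n$ nodes, a source $s$, a sink $t$, and nonnegative edge weights. Each node $v\notin\{s,t\}$ has a set $I(v)$ of allowed indegrees and a set $O(v)$ of allowed outdegrees. The task is to find a subgraph of maximum weight in which all included nodes obey these restrictions.

**Definition 1** (Lineage Tracking). *Lineage tracking is the case in which every node $v\notin\{s,t\}$ has an edge to $t$, has $I(v)=\{1\}$, and has $O(v)=\{1,\dots,c_v\}$ for some $c_v\ge2$. The graph is $\Delta$-sparse, for $\Delta\geq 2$, if each such node has at most $\Delta$ successors besides $t$.*

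The edges leaving $s$ are arbitrary, and they specify where tracks may begin. Sparsity is natural when implausibly long links are removed by a distance threshold.

Suppose that $s$ is joined to every detection and that all edges at $s$ and $t$ have weight zero. Then any set of links with indegrees at most 1 and outdegrees at most $c_v$ extends to a solution. This special case is therefore a bipartite $b$-matching problem and can be solved in polynomial time.

### 3.2 THE COVERAGE PROBLEM

It is convenient to replace weights by a set of vertices to be reached.

**Definition 2** (Binary Coverage). *An instance consists of a DAG $H$, a root $r$, and a set $Z$ of terminals, which need not be sinks. The mass $\mu(T)$ of a subgraph $T$ is its number of terminals. We write $\mathrm{opt}$ for the largest mass of a binary tree rooted at $r$.*

Taking all vertices as terminals gives the maximum binary tree problem. An *$a$-tree* is a binary tree of mass exactly $a\geq1$ whose leaves are all terminals. A binary tree of mass at least $a$ can be trimmed to an $a$-tree by deleting leaves, and we do so without further mention.

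**Definition 3** (Solver). *A $\theta$-solver receives an instance and a target $a\ge1$. It either returns an $a$-tree rooted at $r$ or fails, and it fails only if $\mathrm{opt}<a^\theta$.*

Target 1 is always handled exactly by graph search.

**Lemma 1.** *Lineage tracking on a $\Delta$-sparse graph reduces in polynomial time to polynomially many instances of binary coverage, each with outdegree at most $\Delta+2$ and at most $2n$ terminals. Ratio $\alpha$ on these instances gives ratio $O(\alpha\log n)$ for lineage tracking.*

The proof is in Appendix A.

## 4 THEORETICAL RESULTS

Our main result is a tradeoff between running time and accuracy.

**Theorem 1.** *For every integer $h\ge256$, lineage tracking on $\Delta$-sparse graphs has a randomized algorithm with*

$$\text{ratio } O\big(n^{6(\log h)/h}\log n\big)\quad\text{and running time } 2^{O(16^h\log^3\Delta)}\,n^{O(\log\Delta)}.$$

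*The hidden constants are absolute. The algorithm can be made deterministic at the cost of a factor $n^{O(4^h)}$ in time.*

Choosing $h=\lfloor\frac14\log\log n\rfloor$ for large $n$, or choosing $h$ constant, gives the following.

**Corollary 1.** *Lineage tracking has a randomized $n^{O(\log\log\log n/\log\log n)}$-approximation that runs in time $n^{O(\log^3\Delta)}$. This is polynomial for fixed $\Delta$ and quasi-polynomial for every $\Delta$. For fixed $\Delta$ and $\delta>0$, there is a deterministic polynomial-time $O(n^\delta)$-approximation.*

**Theorem 2.** *Assume randomized ETH. For every $C\ge1$ there is $c>0$ such that no algorithm running in time $2^{O((\log n)^C)}$ approximates lineage tracking within $n^{c\log\log\log n/\log\log n}$. This holds even for 6-sparse graphs with one founder, with $O(v)=\{1,2\}$, with links only between consecutive frames, and with the number of tracked detections as the objective.*

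Thus, under randomized ETH and for every fixed $\Delta\ge6$, the best polynomial-time ratio is $n^{\Theta(\log\log\log n/\log\log n)}$. Since the last restriction in Theorem 2 describes the maximum binary tree problem, the same conclusion holds for that problem.

**Corollary 2.** *Theorems 1 and 2 remain true if objects may also merge in pairs, that is, if $I(v)=\{1,2\}$ in Definition 1.*

*Proof.* Given a solution with merges, keep only the heaviest incoming edge at each node other than $t$. Join any node that loses all its outgoing edges to $t$. This gives a solution without merges of at least half the weight, so the two optima differ by a factor of at most 2. □

The algorithm uses three tools. The first solves small targets exactly, however long the tracks are.

**Lemma 2** (Small Targets). *If an $a$-tree rooted at $r$ exists, one can be found with probability $1-\delta$ in time $2^{O(a)}|H|^{O(1)}\log(1/\delta)$, or deterministically in time $|H|^{O(a)}$.*

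The proof is in Appendix B. The second tool is elementary, and it is where sparsity helps most.

**Lemma 3** (Pruning). *Let $H$ have outdegree at most $2^d$, where $d\ge1$ is an integer, and let $N$ terminals be reachable from $r$. A binary tree rooted at $r$ of mass at least $N^{1/d}$ can be found in polynomial time.*

*Proof.* Take any tree containing these terminals, and at every vertex keep the two heaviest child subtrees. Let the child subtrees of a vertex have original masses $N_1\ge N_2\ge\cdots$, padded with zeros. The binomial theorem gives

$$\big(N_1^{1/d}+N_2^{1/d}\big)^d\ge N_1+(2^d-1)N_2\ge\sum_iN_i .$$

If the vertex is itself a terminal, we also use $(y+1)^d\ge y^d+1$. The claim follows by induction. □

The third tool joins disjoint lineages using a tree that may run through them arbitrarily.

**Lemma 4** (Grafting). *Let $S$ be a binary tree rooted at $r$. Let $B_1,\dots,B_q$ be pairwise vertex-disjoint binary trees, each of mass at least $\lambda$, whose roots lie in $S$. A binary tree rooted at $r$ of mass at least $q\lambda/4$ can be found in polynomial time.*

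*Proof.* Number the trees so that their roots $x_1,\dots,x_q$ are in reverse topological order. Start with $S'=\{r\}$ and consider $i=1,\dots,q$. If $B_i$ contains a fork of the current $S'$, skip it. Otherwise select it, and add to $S'$ the path in $S$ from $r$ to $x_i$.

A selection creates at most one fork, and this fork is strictly earlier than $x_i$. It therefore lies in no $B_j$ with $j\le i$. Hence the selected trees contain no fork of the final $S'$. Because the trees are disjoint, different skips are caused by different forks. So at least $q/2$ trees are selected.

Let $B_i$ be selected. Since $x_i\in V(S')$, every component of $B_i-V(S')$ hangs from a vertex of $V(B_i)\cap V(S')$. Such a vertex has at most two hanging components and at most one child in $S'$. Attach its heaviest hanging component, if it has one. The result is a binary tree that contains at least half the terminals of every selected $B_i$. □

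## 5 GROWING A FOREST OF LINEAGES

We now describe the main subroutine. It receives an instance of binary coverage, integers $1\le m\le M$, and a solver for targets up to $m$. It maintains a forest $F$ of binary trees, each marked *live* or *retired*.

The *price* $p(v)$ of a fork $v$ of $F$ is the smaller of the masses of its two child subtrees. All other vertices have price 0. Every leaf of $F$ other than $r$ will be a terminal, so the forks are exactly the vertices of positive price.

**Procedure Grow.** Start with the single live tree $\{r\}$. Repeat the following while the total live mass is below $M$ and there is an untested edge $v\to u$ with $v\in V(F)$ and $u\notin V(F)$.

Choose such an edge with $v$ as late as possible. *Test* it by calling the solver on $H-V(F)$ with root $u$. The target is 1 if $p(v)=0$, and $\min(2p(v),m)$ otherwise. If the solver returns a tree $T$, proceed as follows:

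1. If $p(v)=0$, attach $T$ to $v$.
2. If $0<2p(v)\le m$, cut off the lighter child subtree of $v$, keep it in $F$ as a retired component, and attach $T$ to $v$.
3. If $2p(v)>m$, then $T$ is *offered* to the caller. An accepted offer becomes a new live component. A rejected offer is discarded.

We say that Grow *stalls* if it ends with live mass below $M$. In the next two lemmas, $F$ and $p$ refer to the final state.

**Lemma 5.** *Grow has the following properties.*

*(a) Prices never decrease, and every vertex of $F$ is reachable from $r$ in $H$.*

*(b) The live mass is at most $2M$, and $\mu(F)\le4M$. Every live component except that of $r$ has mass at least $m$, and its root is the root of an accepted offer.*

*(c) For real $x>0$, at most $4M/x$ vertices have price at least $x$.*

*(d) For real $y>0$ and $\beta>1$,*

$$\sum_{v\in V(F)}\min(2p(v),y)^\beta\le\frac{8\beta}{\beta-1}\,M\,y^{\beta-1}.$$

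*Proof.* The set $V(F)$ only grows. When a subtree is retired, all its vertices are later than the chosen vertex $v$. None of them has an untested edge leaving $V(F)$, and none can acquire one. So the chosen vertex is always live, and retired components never change.

In cases 1 and 2, one child subtree of $v$ is added or is replaced by a heavier one. The subtrees of $v$ and its ancestors gain mass, and all other subtree masses are unchanged. Thus prices never decrease and live components never lose mass. Each new tree is entered by an edge from $F$, which proves (a).

Every step raises the live mass by at most $m$, so it ends at most $M+m\le2M$. Case 2 raises the live and the retired mass by the same amount $p(v)$. The retired mass is therefore at most the live mass. Offers have mass $m$, and (b) follows.

For (c), consider the vertices whose subtree in $F$ has mass at least $x$. They form a forest. Its leaves have disjoint subtrees in $F$, so there are at most $4M/x$ of them. The vertices of price at least $x$ are its forks, which do not outnumber its leaves.

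Finally, the sum in (d) equals

$$\int_0^y\beta x^{\beta-1}\,\#\{v:2p(v)>x\}\,dx\le\int_0^y\beta x^{\beta-1}\frac{8M}{x}\,dx .\qquad\square$$

If Grow stalls, its prices bound the mass of a competing solution.

**Lemma 6.** *Suppose that Grow uses a $\theta$-solver and stalls. Let $T^*$ be a binary tree rooted at $r$ that contains no root of a rejected offer. Then*

$$\mu(T^*)\le4M+2\sum_{v\in V(T^*)\cap V(F)}\min(2p(v),m)^\theta .$$

*Proof.* At most $4M$ terminals of $T^*$ lie in $F$. Let $C$ be a component of $T^*-V(F)$, with root $u$ and with parent $v\in V(F)$. Since Grow stalled, the edge $v\to u$ was tested. The test must have failed, because $u$ is neither in $F$ nor the root of a rejected offer.

The whole of $C$ was available to that test, since $V(F)$ only grows. If $v$ had price 0 at the time, then $\mu(C)=0$. Otherwise $\mu(C)<\min(2p(v),m)^\theta$, because prices never decrease. At most two components hang from each $v$. □

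## 6 TRACKING DIVIDING OBJECTS

Fix an integer $h\ge256$, and let $H$ have outdegree at most $2^d$ with $d\ge1$. Put

$$R=2^h,\qquad\varepsilon=\frac{3\log h}{h},\qquad\text{so that}\qquad R^\varepsilon=h^3\quad\text{and}\quad\frac1h\le\varepsilon\le\frac1{10}.$$

We construct two solvers. The first tries every way of answering the offers, which is affordable when the target is small. The second accepts every offer and uses the first to connect the lineages it finds. We assume for now that the algorithm of Lemma 2 never errs. The bounds on the numbers of calls will not depend on this assumption.

### 6.1 TRYING ALL ANSWERS

**Lemma 7.** *There is a $(1+\varepsilon)$-solver with running time $2^{O(dR^3\log^2(2a))}|H|^{O(1)}$.*

*Proof.* **Algorithm.** For $a\le R$, use Lemma 2. Otherwise set

$$m=\lfloor a/R\rfloor\ge\frac{a}{2R},\qquad M=8ha .$$

Run Grow, with recursive calls as its solver, and backtrack over both answers to every offer.

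Whenever a run does not stall, let $B_1,\dots,B_N$ be its live components in order of nonincreasing mass. By Lemma 5(b), $N\le1+32hR\le R^2$. Some $j$ satisfies $j\mu(B_j)\ge4a$, since otherwise

$$M\le\sum_j\mu(B_j)<4a(1+\ln N)\le8ha .$$

Use Lemma 2, with the $N$ roots as terminals and with target $N$, to look for a binary tree rooted at $r$ that contains them all. If one is found, graft $B_1,\dots,B_j$ onto it and return the result. It has mass at least $a$ by Lemma 4. If no run succeeds, fail.

**Correctness.** We use induction on $a$. Let $T^*$ be a binary tree rooted at $r$ with $\mu(T^*)\ge a^{1+\varepsilon}$. Consider the run that accepts exactly the offers whose roots lie in $T^*$. If this run stalled, Lemmas 6 and 5(d) would give

$$\mu(T^*)\le4M+\frac{16(1+\varepsilon)}{\varepsilon}Mm^\varepsilon\le28hMm^\varepsilon\le\frac{224h^2}{R^\varepsilon}\,a^{1+\varepsilon}=\frac{224}{h}\,a^{1+\varepsilon}.$$

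This is impossible, since $h\ge256$. So the run does not stall. All roots of its live components lie in $T^*$, and therefore the search for a connecting tree succeeds.

**Running time.** Offers come from edges leaving vertices of price above $m/2$. By Lemma 5(c), a run has at most $2^d\cdot8M/m\le2^dR^2$ offers, and it accepts at most $R^2$ of them. The number of runs is thus at most

$$(2^dR^2+1)^{R^2}=2^{O(dR^3)}.$$

Calls with target at least 2 come from edges leaving forks, so each run makes at most $2^d\cdot4M$ of them. Its remaining work takes time $2^{O(R^2)}|H|^{O(1)}$. The recursion has depth at most $\log a$ and branches into $2^{O(dR^3)}a$ calls at each step. This gives the stated bound. □

### 6.2 ACCEPTING ALL OFFERS

**Lemma 8.** *There is a $(1+2\varepsilon)$-solver with running time $a^{3d+1}\,2^{O(d^3R^4)}|H|^{O(1)}$.*

*Proof.* **Algorithm.** Let $L=R^{dh}$. For $a\le L$, use Lemma 7. Otherwise set

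$$m=\lfloor a/R\rfloor,\qquad M=R^{2d}a .$$

Run Grow once, with recursive calls as its solver, and accept every offer. Then apply the first of the following cases that holds.

*Case 1: some component has mass at least $a$.* Join its root to $r$ by a path and return the result. Since $H$ is acyclic, this path meets the component only at its root.

*Case 2: Grow did not stall.* There are more than $R^{2d}$ live components, so at least $R^{2d}$ of them have mass at least $m$. By Lemma 3, we can find a binary tree rooted at $r$ that contains $R^2$ of their roots. Grafting gives mass at least $R^2m/4\ge a$.

*Case 3: Grow stalled.* All prices are below $a$. For every power of two $\lambda$ with $a/L\le\lambda<a$, let

$$X_\lambda=\{v:\lambda\le p(v)<2\lambda\}.$$

For $v\in X_\lambda$, let $B_v$ consist of $v$ and its lighter child subtree. Every vertex of that subtree has price at most $p(v)/2<\lambda$, so it is not in $X_\lambda$. Two subtrees of a forest can meet only if one contains the root of the other. Hence the trees $B_v$ with $v\in X_\lambda$ are pairwise disjoint, and each has mass at least $\lambda$.

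For each $\lambda$, call the solver of Lemma 7 on $H$ with root $r$, terminal set $X_\lambda$, and target $\lceil4a/\lambda\rceil\le5a/\lambda\le5L$. If a call succeeds, grafting gives a tree of mass at least $a$ with respect to $Z$. If all calls fail, fail.

**Correctness.** We again use induction on $a$. Suppose that the algorithm fails, and let $T^*$ be optimal. No offer was rejected, so Lemma 6 applies with $\theta=1+2\varepsilon$. We split its bound into two parts.

First consider the vertices in the sets $X_\lambda$. The failed calls show that $T^*$ contains fewer than $(5a/\lambda)^{1+\varepsilon}$ vertices of $X_\lambda$. Writing $y=4\lambda/m$, the contribution of $X_\lambda$ is at most

$$2\Big(\frac{5a}{\lambda}\Big)^{1+\varepsilon}\min(4\lambda,m)^{1+2\varepsilon}=2(20a)^{1+\varepsilon}m^\varepsilon\min\big(y^\varepsilon,y^{-1-\varepsilon}\big).$$

The values of $y$ form a geometric progression with ratio 2. The last factor therefore sums to at most

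$$\frac1{1-2^{-\varepsilon}}+2\le\frac2\varepsilon+2\le3h .$$

Since $20^{1+\varepsilon}\le40$, the total contribution is at most

$$240h\,a^{1+\varepsilon}m^\varepsilon\le\frac{240}{h^2}\,a^{1+2\varepsilon}<\tfrac12a^{1+2\varepsilon}.$$

All other vertices have price below $2a/L$. Apply Lemma 5(d) with $y=4a/L>1$. These vertices, together with the term $4M$, contribute at most

$$4M+12hM(4a/L)^{2\varepsilon}\le\frac{32hR^{2d}}{L^{2\varepsilon}}\,a^{1+2\varepsilon}<\tfrac12a^{1+2\varepsilon}.$$

Here we used $L^{2\varepsilon}=h^{6dh}\ge R^{6d}$. Adding the two parts gives $\mathrm{opt}<a^{1+2\varepsilon}$, as required.

**Running time.** Let $\beta=3d+1$. We claim that a call with target $a\geq2$ leads to at most $a^\beta$ invocations of this solver with target at least 2, including itself. This is clear for $a\le L$. For $a>L$, each vertex $v$ causes at most $2^d$ such recursive calls, and their targets are at most $\min(2p(v),m)$. By induction and Lemma 5(d), the number of invocations is at most

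$$1+2^d\cdot16Mm^{\beta-1}\le1+2^{d+4}R^{-d}a^\beta\le a^\beta .$$

Each invocation does polynomial work and makes $O(\log L)$ calls to Lemma 7 with targets at most $5L$. Since $\log L=dh^2$, these take time $2^{O(d^3R^4)}|H|^{O(1)}$. □

*Proof of Theorem 1.* Apply Lemma 1, and take $d=\lceil\log(\Delta+2)\rceil$. On each resulting instance, run the solver of Lemma 8 for all targets $a\le2n$ and keep the largest tree. Its mass is at least

$$\big\lfloor\mathrm{opt}^{1/(1+2\varepsilon)}\big\rfloor\ge\tfrac12(2n)^{-2\varepsilon}\,\mathrm{opt}.$$

This gives the stated ratio, and $R^4=16^h$ gives the stated time.

Choose the error probability in Lemma 2 to be at most one third of the reciprocal of the bound on the total number of calls. With probability at least $2/3$ no call errs, and the additional logarithmic factor is absorbed in the time bound. Lemma 2 is only used with targets at most $R^2=4^h$, so its deterministic version gives the last assertion. □

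## 7 OPTIMALITY OF THE RATIO

We now prove Theorem 2. Like Chandrasekaran et al. [2020], we start from 3-coloring and finish with a product construction. The additional factor $\log\log\log n$ comes from an intermediate step, which raises a constant gap to a power of a logarithm at polynomial cost.

We use two published results.

- There is a constant $\gamma>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic [Feige et al., 2002]. We call these the *yes* and *no* cases.
- For every perfect square $N$, one can construct in polynomial time an 8-regular multigraph on $N$ vertices whose eigenvalues, apart from the largest, are bounded in absolute value by an absolute constant below 8 [Gabber and Galil, 1981; see Hoory et al., 2006, Section 8].

Given a 3-SAT formula on $\nu$ variables, construct such a 5-regular graph $G_0$, with vertex set $U$. By taking disjoint copies, we may assume that $N=|U|$ is a perfect square with $\nu\le N\le\nu^b$, for a constant $b$. We assume that $N$ is large and put

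$$\rho=(\log N)^{-1/3}.$$

A power of the expander gives a $D$-regular bipartite multigraph between $N$ *inputs* and $U$, with $D=\rho^{-O(1)}$ and normalized second singular value $\sigma$ satisfying $\sigma^2\le\gamma\rho/16$. For a set $X$ of $xN$ inputs, let $\deg_X(u)$ count the edges between $X$ and $u$. Then

$$\sum_{u\in U}\big(\deg_X(u)/D-x\big)^2\le\sigma^2xN.\tag{1}$$

**Filters.** We build a layered DAG, called a *filter*. All binary trees in the construction have their leaves at a common depth and have size linear in their number of leaves.

1. Each input is the root of a binary tree with $D$ leaves. There is one leaf, the *selector* $y_e$, for each incident expander edge $e$.
2. If $e$ ends at $u\in U$, we call $(e,1)$ and $(e,2)$ *agents of $u$*. The selector $y_e$ has edges to six vertices $y_{A,k}$, one for each of these two agents $A$ and each color $k\in\{1,2,3\}$.
3. For every edge $uu'$ of $G_0$, every agent $A$ of $u$, and every agent $A'$ of $u'$, there is a *check*. It consists of three vertices $z_{AA',k}$, one per color, each with edges to the same four new *outputs*.
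4. Each agent $A$ takes part in $10D$ checks. The vertex $y_{A,k}$ is the root of a binary tree whose leaves are the $10D$ vertices of color $k$ in these checks.

Apart from the shared leaves in step 4, these trees are disjoint. A filter has outdegree at most 6. It has $10ND^2$ checks and hence $\kappa N$ outputs, where $\kappa=40D^2$. Its size is $O(\kappa N)$.

**Lemma 9.** *In the yes case, some binary forest rooted at the inputs contains all outputs. In the no case, a binary forest rooted at $xN$ inputs contains at most an $x$ fraction of the outputs. If $x\ge\rho$, it contains at most an $x-\eta x^2$ fraction, where $\eta=\gamma/144$.*

*Proof.* In the yes case, let each agent use the color of its vertex in a proper coloring. Every check then receives two different colors, and each of these two vertices covers two outputs.

In the no case, let $X$ be the set of roots. Form a set $Y$ by choosing exactly two successors of every selector below $X$, including all successors that the forest uses. Thus $|Y|=2xND$. Let $n_{u,k}$ count the agents $A$ of $u$ with $y_{A,k}\in Y$, so that $\sum_kn_{u,k}=2\deg_X(u)$.

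The number of check vertices reachable from $Y$ is $10D|Y|-K$, where

$$K=\sum_{uu'\in E(G_0)}\ \sum_kn_{u,k}\,n_{u',k}$$

counts those reachable from both agents. Each check vertex covers at most two outputs. The fraction of covered outputs is therefore at most

$$x-\frac{K}{20ND^2}\le x .$$

Now let $x\ge\rho$. Call $u$ *deficient* if $\deg_X(u)<xD/2$. By (1), at most $4\sigma^2N/x\le\gamma N/4$ vertices are deficient, and they meet at most $5\gamma N/4$ edges of $G_0$.

Give each $u$ a color $k$ that maximizes $n_{u,k}$. At least $5\gamma N/2$ edges are monochromatic, so at least $5\gamma N/4$ of these have no deficient endpoint. Each such edge contributes at least $(xD/3)^2$ to $K$. Hence $K\ge5\gamma x^2ND^2/36$, which proves the last claim. □

**Amplifiers.** Start with a binary tree with $N$ leaves, and append $\ell=\lceil1/(\eta\rho^2)\rceil$ stages. In each stage, divide the current last layer into groups of $N$ vertices, and make each group the inputs of a new filter. We call the result an *amplifier*. It has $P=N\kappa^\ell$ outputs. Since

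$$\ell\log\kappa=O\big((\log N)^{2/3}\log\log N\big),$$

it has at most $N^3$ vertices.

In the yes case, a binary tree from the root contains all $P$ outputs. In the no case, fix a binary tree from the root, and let $x_j$ be the fraction of the last layer that it contains after $j$ stages. By Lemma 9, each filter turns an input fraction $x$ into an output fraction of at most $\min\{x,\;x-\eta(x^2-\rho^2)\}$. Averaging over the filters of a stage and using the convexity of $x^2$ gives

$$x_{j+1}\le x_j\qquad\text{and}\qquad x_{j+1}\le x_j-\eta(x_j^2-\rho^2).$$

As long as $x_j\ge2\rho$, it decreases by at least $3\eta\rho^2$ per stage. Therefore $x_\ell<2\rho$.

*Proof of Theorem 2.* Make every output of an amplifier the root of a new amplifier, and continue to a total depth of $q=\lceil N^{1/(2bC)}\rceil$ amplifiers. The layers of this graph are the frames.

Add an edge from $s$ to the root and an edge from every detection to $t$, and set $O(v)=\{1,2\}$. Edges into $t$ have weight 0, and all other edges have weight 1. The optimum is then the largest number of vertices in a binary tree from the root. The tracking graph is 6-sparse, and $N^q\le n\le N^{4q}$.

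In the yes case, the optimum is at least $P^q$. In the no case, a binary tree enters at most $(2\rho P)^j$ amplifiers at depth $j$. The optimum is then at most

$$N^3\sum_{j<q}(2\rho P)^j\le N^3(2\rho P)^q .$$

The logarithm of the gap between the two cases is at least

$$q\big(\tfrac13\log\log N-1\big)-3\log N=\Omega(q\log\log N).$$

We have $\log n=\Theta(q\log N)$ and $\log\log n=\Theta(\log N)$, with constants depending on $C$. So the gap exceeds $n^{c\log\log\log n/\log\log n}$ for some $c>0$.

Finally, $(\log n)^C=O(\sqrt\nu\,(\log\nu)^C)=o(\nu)$. Building the graph and running the supposed algorithm would decide the formula in time $2^{o(\nu)}$. □

## 8 DISCUSSION AND CONCLUSIONS

When every object may split or vanish, the approximability of tracking on sparse graphs is now determined up to the constant in the exponent, assuming randomized ETH. The upper and lower bounds have the same explanation. Lineages whose number of terminals is a small power of $\log n$ can be found exactly. Each increase in size by such a factor costs a power of $\log\log n$, and there are $\Theta(\log n/\log\log n)$ increases in all.

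These are asymptotic worst-case results. The constants in Theorem 1 are far too large for practical use, and the results do not concern agreement with ground truth annotations. The hard instances are also not claimed to arise from Euclidean distances.

Two cases remain open. First, our algorithm is only quasi-polynomial on dense graphs. A real difference between polynomial and quasi-polynomial time is conceivable there, as Azar et al. [2026] have shown one for directed Steiner tree under a variant of ETH. Second, the algorithm does not cover the general degree restrictions of Mihaylova et al. [2026], under which some nodes cannot split or some tracks cannot end. Both Grow and the grafting lemma rely on a spare outgoing link at every vertex that has not yet divided.

## References

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

Y. Azar, D. Panigrahi, and O. Vardi. Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.

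É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.

K. Chandrasekaran, E. Grigorescu, G. Istrate, S. Kulkarni, Y.-S. Lin, and M. Zhu. The maximum binary tree problem. arXiv:1909.07915, version of 2020.

M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 33(1):73–91, 1999.

C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *FOCS*, 2005.

U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32(1):172–195, 2002.

O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22(3):407–420, 1981.

I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58(3):300–321, 1985.

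X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian. On approximating degree-bounded network design problems. arXiv:1907.11404, 2019.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

I. Koutis. Faster algebraic algorithms for path and packing problems. In *ICALP*, 2008.

M. Mihaylova, J. Piepenbrock, and J. Textor. Globally optimal multi-object tracking with splitting and merging. In *UAI*, PMLR 337:4514–4527, 2026.

C. Wang, Y. Wang, Y. Wang, C.-T. Wu, and G. Yu. muSSP: efficient min-cost flow algorithm for multi-object tracking. In *NeurIPS*, 2019.

R. Williams. Finding paths of length $k$ in $O^*(2^k)$ time. *Information Processing Letters*, 109(6):315–318, 2009.

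## A PROOF OF LEMMA 1

Replace $t$ by a private leaf $t_v$ for each edge $v\to t$, with $c_{t_v}=2$. Every solution becomes a tree rooted at $s$ in which each $v\ne s$ has at most $c_v$ children. Conversely, every such tree extends to a solution without loss of weight, by joining its unfinished leaves to $t$. We may assume that $c_v\le\Delta+1$.

Let $w_1\ge w_2\ge\cdots$ be the edge weights in an optimal tree, and let $W^*$ be their sum. There are at most $2n$ of them, so some $j$ satisfies $jw_j\ge W^*/(1+\ln 2n)$. We try every edge weight as a threshold $\omega$, and call an edge *good* if its weight is at least $\omega$. For $\omega=w_j$, some feasible tree has at least $j$ good edges.

For each threshold, construct $H$ as follows.

- Replace each node $v\ne s$ by a path $v_1\to\dots\to v_{c_v-1}$. Add a terminal $v^*$ whose only outgoing edge is $v^*\to v_1$.
- For every edge $v\to u$ with $v\ne s$, join each $v_i$ to $u^*$ if the edge is good, and to $u_1$ otherwise.
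- Replace $s$ by a path with one vertex for each of its outgoing edges. Join that vertex to $u^*$ or $u_1$ by the same rule. The first vertex of this path is the root.

The graph $H$ is acyclic. It has outdegree at most $\Delta+2$ and at most $2n$ terminals. A feasible tree with $j$ good edges gives a binary tree of mass $j$, by distributing the children of each node along its path.

Conversely, take a binary tree of mass $j$ in $H$. For each $u\neq s$ such that the tree contains $u^*$ or $u_1$, select one original edge into $u$. Use the edge by which $u^*$ is entered if $u^*$ is present, and otherwise the edge by which $u_1$ is entered.

If the tree contains $i$ vertices of the path of $v\ne s$, they form a prefix of that path and have at most $2i-(i-1)\le c_v$ children outside it. So the selected edges obey the outdegree bounds. The tail of every selected edge is $s$ or has a selected incoming edge. Since $G$ is acyclic, the selected edges form a tree rooted at $s$. This tree has $j$ good edges and hence weight at least $j\omega$. Returning the best solution over all thresholds proves the lemma. □

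## B PROOF OF LEMMA 2

We combine color-coding [Alon et al., 1995] with computation in characteristic two [Koutis, 2008, Williams, 2009]. Chandrasekaran et al. [2020] use the latter method with the total number of tree vertices as the parameter. Here only terminals receive colors. Collisions at other vertices cancel, as intersecting paths do in the determinant formula of Gessel and Viennot [1985].

Give each terminal $v$ an independent uniform color $\chi(v)\in\{1,\dots,a\}$. A fixed $a$-tree is *colorful*, meaning that its terminals have distinct colors, with probability at least $e^{-a}$.

Work in the commutative ring of polynomials over $\mathbb F_2$ in edge variables $x_e$ and in $\xi_1,\dots,\xi_a$, subject to $\xi_i^2=0$. In reverse topological order, define

$$g_v=\sum_{u}x_{vu}f_u+\sum_{\{u,u'\}}x_{vu}x_{vu'}f_uf_{u'},\qquad f_v=\begin{cases}\xi_{\chi(v)}(1+g_v)&\text{if }v\in Z,\\ g_v&\text{otherwise.}\end{cases}$$

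The sums range over the successors of $v$ and over unordered pairs of distinct successors. Every monomial of $f_v$ contains some $\xi_i$. Since the characteristic is two, it follows that $f_v^2=0$.

Expand $f_r$ by substituting these definitions one vertex at a time, in topological order. At each stage, the terms correspond to the binary trees rooted at $r$ in which every unprocessed vertex is a leaf and every processed leaf is a terminal. The term of such a tree is the product of three groups of factors:

- $x_e$ for each of its edges;
- $\xi_{\chi(v)}$ for each of its processed terminals;
- $f_u$ for each of its unprocessed leaves.

To see that this description is preserved, suppose that substituting for $f_v$ chooses a child $u$ that is already in the tree. Then $u$ is later than $v$, so it is an unprocessed leaf. The new term contains $f_u^2$ and vanishes. All other choices extend the tree correctly.

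Consequently, the coefficient of $\xi_1\cdots\xi_a$ in $f_r$ is

$$\sum_{T}\ \prod_{e\in E(T)}x_e ,$$

where $T$ ranges over the colorful $a$-trees rooted at $r$. Different trees give different monomials, so this polynomial is nonzero exactly when such a tree exists.

Its degree is at most $|V(H)|$. We test it by evaluating the recurrence at random values of the $x_e$ in a field of characteristic two with $|H|^{O(1)}$ elements. By the Schwartz–Zippel lemma, the field can be chosen so that each test errs with probability at most $1/(10|E(H)|+10)$. A ring operation takes $2^{O(a)}$ field operations.

To extract a tree, consider the edges one at a time and delete each edge whose removal leaves the polynomial nonzero. Verify the resulting tree before returning it. Repeating the whole experiment $O(e^a\log(1/\delta))$ times gives the randomized bound.

For the deterministic bound, carry out the same vertex-by-vertex expansion as a dynamic program without colors. A state records the position in the topological order, the set of unprocessed leaves, and the number of processed terminals. A partial tree that extends to an $a$-tree has at most $a$ unprocessed leaves, so $|H|^{O(a)}$ states suffice. □
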